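\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\var}{\mathtt{var}}
\newcommand{\cov}{\mathtt{cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Exact maximum likelihood has a finite optimal sampling rate for a Lipschitz drift in Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz drift is observed at $N$ equally spaced times in Ornstein-Uhlenbeck noise, and its final value is estimated by maximizing the exact likelihood over the Lipschitz class. The model is correctly specified, yet we prove that the worst-case mean square error is minimal at a finite $N$, for all positive values of the parameters. As $N$ grows the fitted drift collapses to a constant, and eventually every doubling of the sample increases the error. We determine the error up to absolute constants for all sample sizes and all parameters. When the noise decorrelates quickly, the estimator attains the minimax rate in an explicit window of sampling rates, where its limit law is expressed through the area under a Bessel process. Past the window its error grows like $\sqrt N$, with a constant that we compute. Least squares that ignores the correlation attains the minimax rate for every $N$. The collapse occurs for Mat\'ern-type noise of every non-integer smoothness, under a bound on the derivative of the next integer order.
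\end{abstract}

Key words and phrases: Ornstein-Uhlenbeck process, constrained maximum likelihood, optimal sampling rate, minimax risk, Bessel process.

AMS 2020 classification: 62M09, 62G08, 60G15.

\allowdisplaybreaks

\section{Introduction and statement of the main results}

Several estimators are known to deteriorate when a continuous time signal is sampled too often. Morris and Ebey \cite{ME} show this for the arithmetic mean of an autoregressive process, and A\"it-Sahalia, Mykland and Zhang \cite{AMZ} for the realized variance under microstructure noise. Bernardi, Lanconelli, Lauria and Per\c{c}in \cite{BLLP} show it for exponential smoothing of a Lipschitz drift in Ornstein-Uhlenbeck noise.

All these estimators disregard part of the model, and the usual remedy is the exact likelihood. In \cite{AMZ}, once the noise enters the likelihood, it is optimal to sample as often as possible. In \cite{BLLP} the maximum likelihood estimator is computed for a constant drift, and its error is seen to decrease with the sample size. The case of a Lipschitz drift is left open there. We treat that case and find that the remedy fails.

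Following \cite{BLLP}, consider the observation process
\begin{align}\label{model}
X_t:=m^\star(t)+Y_t,\quad t\in[0,1],
\end{align}
where
\begin{itemize}
\item $m^\star$ is an unknown element of the class $\mathcal L_K$ of functions on $[0,1]$ with Lipschitz constant at most $K$;
\item $Y$ is the stationary solution of $dY_t=-\theta Y_tdt+\sigma dB_t$, whose variance is $v:=\frac{\sigma^2}{2\theta}$.
\end{itemize}
The parameters $K,\theta,\sigma>0$ are known. We observe $X$ on the grid $\{\frac1N,\frac2N,\dots,1\}$ and wish to estimate $m^\star(1)$. Identify functions with their values on the grid, and let $\Sigma$ be the covariance matrix of the sample. The maximum likelihood estimator is
\begin{align}\label{MLE}
\hat f_N:=\argmin_{f\in\mathcal L_K}\,(X-f)^\top\Sigma^{-1}(X-f),\qquad \hat M_N:=\hat f_N(1).
\end{align}
It is unique on the grid. Its risk and the minimax risk are
\begin{align*}
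R_N:=\sup_{m^\star\in\mathcal L_K}\E[|\hat M_N-m^\star(1)|^2],\qquad
R_N^{\rm opt}:=\inf_{M}\sup_{m^\star\in\mathcal L_K}\E[|M-m^\star(1)|^2],
\end{align*}
where $M$ ranges over all estimators based on the same sample. For $K=0$, \eqref{MLE} reduces to a weighted mean $\bar X$ of the observations. Its variance, found in \cite{BLLP}, is
\begin{align}\label{V}
V_N:=\frac{v(1+e^{-\theta/N})}{N-(N-2)e^{-\theta/N}}=\frac{\sigma^2}{\theta(2+\theta)}+\frac{\sigma^2}{(2+\theta)^2N}+O\Big(\frac1{N^2}\Big).
\end{align}

Apart from \cite{BLLP}, the closest work concerns normal means under inequality constraints. There the restricted maximum likelihood estimator of a linear functional can be worse than the unrestricted one, because truncation biases accumulate; see \cite{Lee,HP,SC,FK} and, for correlated data, \cite{PDT}. Suboptimality in a global norm is known for large classes \cite{BM} and for particular convex sets \cite{Cha}. With independent errors, on the other hand, univariate Lipschitz least squares has optimal local rates \cite{SZ}. Whether more data always help a well-specified maximum likelihood estimator was asked in \cite{VML}, and positive answers for several parametric families are given in \cite{SY}. We know of no earlier analysis of \eqref{MLE} as a function of the sampling rate.

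Our first result shows that a finite optimal sampling rate always exists.

\begin{theorem}\label{T1}
Fix $\theta,\sigma,K_0>0$ and set $\Theta:=1+\frac\theta2+\frac{\theta^2}{12}$. Uniformly in $N\ge1$ and $0<K\le K_0$,
\begin{align}\label{expansion}
R_N=V_N+\frac{K^2}{4}-\frac{\Theta K^3}{\sigma\sqrt{2\pi N}}+O\Big(\frac{K^2}{N}\Big).
\end{align}
Also, $\E[|\hat f_N(t)-\bar X|^2]=O(K^2/N)$ uniformly in $m^\star\in\mathcal L_K$ and in the grid point $t$.

Consequently, for all $K,\theta,\sigma>0$ the sequence $R_N$ attains its minimum at a finite sample size $N^\star$. This minimum is strictly smaller than $\lim_NR_N$, and $R_{2N}>R_N$ for all large $N$. Every minimizer satisfies
\begin{align}\label{Nstar}
N^\star\sim\frac{8\pi}{(2+\theta)^4\Theta^2}\Big(\frac\sigma K\Big)^6\quad\mbox{ as }K\to0.
\end{align}
\end{theorem}

The second result describes the whole risk curve. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive \emph{absolute} constants.

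\begin{theorem}\label{T2}
Let $n:=\min\{N,\theta\}$ and
\begin{align*}
r_N:=\frac{v}{1+n}+\min\Big\{v,\Big(\frac{Kv}{n}\Big)^{2/3}\Big\},\qquad
p_N:=\min\Big\{K^2,\frac{K\sigma\sqrt N}{\theta^2},\frac{\sigma^2N}{(1+\theta)^2}\Big\}.
\end{align*}
Then, for all $N\ge1$ and $K,\theta,\sigma>0$,
\begin{align}\label{order}
R_N\asymp r_N+p_N\quad\mbox{ and }\quad R_N^{\rm opt}\asymp r_N.
\end{align}
Moreover, linear drifts are extremal: for every realization of the noise, the error $\hat M_N-m^\star(1)$ is largest for $m^\star(t)=-Kt$ and smallest for $m^\star(t)=Kt$.
\end{theorem}

The third result shows that the collapse of the fitted drift does not rely on the Markov property of the noise. We write $\Delta y_j:=y_{j+1}-y_j$ for differences along the grid.

\begin{theorem}\label{T3}
Let $k\ge1$ be an integer and $k-1<H<k$. In \eqref{model}, let $Y$ be a centered stationary Gaussian process whose spectral density lies between two positive multiples of $(1+|\omega|)^{-1-2H}$. Let $\hat f$ maximize the exact likelihood over the set $\{f:\max_j|\Delta^kf_j|\le KN^{-k}\}$. Then, uniformly over $m^\star$ in this set,
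\begin{align}\label{collapse}
\max_{i,j}\E\big[N^{k-1}|\Delta^{k-1}\hat f_i-\Delta^{k-1}\hat f_j|\big]=O(N^{-2\kappa/3}),
\end{align}
where $\kappa:=\min\{H-k+1,k-H\}$. In particular, for $0<H<1$ the estimator \eqref{MLE} satisfies $\liminf_NR_N\ge K^2/4$, however small the amplitude of the noise.
\end{theorem}

\begin{remark}\quad
\begin{itemize}
\item The grid with $2N$ points contains the grid with $N$ points. Thus $R_{2N}>R_N$ says that the estimator improves when half of the data are discarded.
\item The order of $R_N^{\rm opt}$ follows from standard methods (see \cite{Don}) and serves as a benchmark. The new term is $p_N$, which is non decreasing in $N$. For instance, if $\theta=1$ and $K\ge\sigma$, then $R_N\asymp\min\{K^2,\sigma^2N\}$ while $R_N^{\rm opt}\asymp\sigma^2$.
\item The collapse of \eqref{MLE} does not extend to $H>1$. In that case $Y$ has $C^1$ paths. If $m^\star$ has Lipschitz constant less than $K$, then $X\in\mathcal L_K$ with positive probability, and on this event $\hat f_N=X$ for all $N$.
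\item Informally, the mechanism is the following. Each fitted increment is a shifted observed increment, of size $N^{-1/2}$, truncated at $\pm K/N$. Essentially only its sign survives, and the drift changes the mean of that sign by $O(N^{-1/2})$. In control theory the smoothing of a relay by fast noise is known as dither \cite{ZS}.
\end{itemize}
\end{remark}

Section 2 describes the regimes contained in \eqref{order} and gives their limit laws. Section 3 compares \eqref{MLE} with two estimators that ignore the correlation. All proofs are in Section 4.

\section{Illustration of the sampling regimes}

The natural smoothing length and the critical sample size are
\begin{align*}
L:=\Big(\frac{\sigma}{K\theta}\Big)^{2/3}\quad\mbox{ and }\quad N_c:=\theta^2L=\theta^{4/3}\Big(\frac\sigma K\Big)^{2/3}.
\end{align*}
Suppose that $1/\theta\le L\le1$, so that $L$ lies between the correlation time and the time horizon. Since $v=\theta K^2L^3/2$ and $K\sigma\sqrt N/\theta^2=K^2L^2\sqrt{N/N_c}$, Theorem \ref{T2} gives the following orders.

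\begin{center}
\begin{tabular}{lll}
\toprule
sample size & $R_N^{\rm opt}$ & $R_N$\\
\midrule
$N\le\theta$ & $r_N$ & $r_N$\\
$\theta\le N\le N_c$ & $K^2L^2$ & $K^2L^2$\\
$N_c\le N\le N_cL^{-4}$ & $K^2L^2$ & $K^2L^2\sqrt{N/N_c}$\\
$N\ge N_cL^{-4}$ & $K^2L^2$ & $K^2$\\
\bottomrule
\end{tabular}
\end{center}

In the first row $r_N\gtrsim K^2L^2\min\{\theta L,(\theta/N)^{2/3}\}$. Hence, when $\theta L$ and $1/L$ exceed a large absolute constant,
\begin{align*}
\theta\lesssim N^\star\lesssim N_c\quad\mbox{ and }\quad\frac{\lim_NR_N}{R_{N^\star}}\asymp L^{-2}.
\end{align*}
We do not locate $N^\star$ inside this window, where all sample sizes are optimal up to a constant factor.

To describe the transition at $N_c$, let $\Phi$ be the standard normal distribution function. Set $\Psi_\tau(u):=\Phi(-u/\tau)$ for $\tau>0$ and $\Psi_0(u):=\one_{\{u<0\}}$. For $\nu,\tau\ge0$, not both zero, consider
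\begin{align}\label{SDE}
d\cE_t=-2\Psi_\tau(\cU_t)dt,\qquad d\cU_t=\cE_tdt+\nu dB_t,\qquad(\cE_0,\cU_0)=(x,0).
\end{align}
This system has a solution which is unique in law. For $\tau>0$ the coefficients are Lipschitz. For $\tau=0$ Girsanov's theorem applies, since the drift of $\cU$ is a functional of its past and is bounded on bounded time intervals. The process $\cE$ is non increasing, and we define $F_{\nu,\tau}(x):=\Pb(\cE_\infty<0)$.

\begin{theorem}\label{T4}
Let the parameters vary so that $L\to0$, $\theta L\to\infty$ and $N/\theta\to\infty$.
\begin{itemize}
\item[(i)] Suppose that $\sqrt{N/N_c}\to\tau\in[0,\infty)$, and let $m^\star(t)=-Kt$. Then $(\hat M_N-m^\star(1))/(KL)$ converges in law, together with its second moment, to a random variable $\xi_\tau$. We have $\Pb(\xi_\tau>x)=F_{1,\tau}(x)$ at the continuity points of $F_{1,\tau}$. Inside the window,
\begin{align}\label{Bessel}
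\Pb(\xi_0>x)=e^{-x^3/12}\,\E\Big[\exp\Big(-2\int_0^{x/2}\mathcal R_s\,ds\Big)\Big],\quad x\ge0,
\end{align}
where $\mathcal R$ is a three-dimensional Bessel process started at zero.
\item[(ii)] If $N/N_c\to\infty$ and $NL^4/N_c\to0$, then
\begin{align*}
R_N\sim\sqrt{\frac8\pi}\,\frac{K\sigma\sqrt N}{\theta^2}.
\end{align*}
\end{itemize}
\end{theorem}

\section{Estimators that ignore the correlation}

\subsection{Comparison with exponential smoothing}

For a fixed learning rate in $(0,1)$, the worst-case risk of exponential smoothing tends to $v$ as $N\to\infty$; see \cite[Theorem 1.1 and Remark 1.2]{BLLP}. For $K=0$ it never beats maximum likelihood. By \eqref{V} and \eqref{expansion}, this ranking is reversed for all large $N$ as soon as
\begin{align*}
K^2>\frac{2\sigma^2}{2+\theta}.
\end{align*}
Take for example $\theta=\sigma=1$ and $K=2$, one of the cases plotted in \cite{BLLP}. Then $R_N\to4/3$, whereas the last observation alone has risk $1/2$.

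\subsection{Comparison with ordinary least squares}

Let $\tilde M_N$ be defined by \eqref{MLE} with the identity matrix in place of $\Sigma$. This is the maximum likelihood estimator under the false assumption of independent errors.

\begin{proposition}\label{P}
For all $N\ge1$ and $K,\theta,\sigma>0$,
\begin{align*}
\sup_{m^\star\in\mathcal L_K}\E[|\tilde M_N-m^\star(1)|^2]\lesssim r_N.
\end{align*}
\end{proposition}

So the misspecified likelihood attains the minimax rate at every sampling rate, while the correct one can miss it by an arbitrarily large factor.

\section{Proofs}

We first derive a recursion for the estimator and then prove the results above. For $N=1$ all the risks equal $v\asymp r_1$, and $p_1\le v$, so we assume $N\ge2$. We write $y_\pm:=\max\{\pm y,0\}$, and $\|\cdot\|_q$ is the norm of $L^q(\Pb)$.

\subsection{A recursive description of the estimator}\label{S41}

A stationary Gaussian process is reversible, so we may number the grid backwards. From now on $X_j,Y_j,m_j,\hat f_j$ are the values at time $(N+1-j)/N$. With $e_j:=\hat f_j-m_j$, the error of $\hat M_N$ is $e_1$. The constraint reads $|\Delta f_j|\le\delta:=K/N$. Set
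\begin{align*}
\rho:=e^{-\theta/N},\quad a:=1-\rho,\quad\gamma:=a/\rho,\quad\varsigma^2:=v(1-\rho^2).
\end{align*}
Define weights $w_1=w_N:=1$ and $w_j:=a$ for $1<j<N$. Put $W_j:=\sum_{i\le j}w_i$ and $\bar y:=\sum_jw_jy_j/W_N$. Note that $W_j=1+(j-1)a\ge ja$ for $j<N$, and that $(1-e^{-1})n\le Na\le n$.

The innovations $\epsilon_{j+1}:=Y_{j+1}-\rho Y_j$ are independent $\mathtt N(0,\varsigma^2)$ variables, independent of $Y_1$. Hence
\begin{align}\label{Q}
y^\top\Sigma^{-1}y=\frac{y_1^2}{v}+\sum_{j<N}\frac{(y_{j+1}-\rho y_j)^2}{\varsigma^2}
=\frac{\rho}{\varsigma^2}\Big(\sum_{j<N}(\Delta y_j)^2+\gamma\sum_{j\le N}w_jy_j^2\Big).
\end{align}
In particular $\Sigma^{-1}\one=a\varsigma^{-2}w$. It follows that $\bar Y$ is independent of $\Delta Y$ and has variance $v(1+\rho)/W_N=V_N\asymp v/(1+n)$.

Minimize \eqref{Q} at $y=f-X$ in the coordinates $(f_N,\Delta f_1,\dots,\Delta f_{N-1})$. If $\Pi$ is the projection onto $[-\delta,\delta]$, the optimality conditions are
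\begin{align}\label{KKT}
\bar e=\bar Y,\qquad\Delta e_j=\Pi\Big(\Delta m_j+\zeta_j+\gamma\sum_{i\le j}w_ie_i\Big)-\Delta m_j\quad(j<N),
\end{align}
where $\zeta_j:=\Delta Y_j-\gamma\sum_{i\le j}w_iY_i$. In terms of $S_j:=(1+\rho)Y_1+\sum_{i=2}^j\epsilon_i$, a telescoping sum gives
\begin{align}\label{zeta}
\zeta_j=\epsilon_{j+1}-\gamma S_j,\qquad\bar Y=S_N/W_N.
\end{align}
For $j<N$ we have $\var(S_j)=v(1+\rho)(W_j+\rho)$. With $d:=\varsigma/\gamma$, the variance $s_j^2$ of $\zeta_j$ therefore satisfies
\begin{align}\label{sj}
\varsigma^2\le s_j^2\le\gamma^2(d^2+4vW_j).
\end{align}

The vector $g:=\hat f-\bar X$ is unchanged when a constant is added to the data, so it is independent of $\bar Y$. Since $e_1=\bar Y+g_1+\bar m-m_1$,
\begin{align}\label{dec}
\E[e_1^2]=V_N+(\E[e_1])^2+\var(g_1).
\end{align}

For $x\in\mathbb R$, let $e^x$ solve the recursion in \eqref{KKT} from $e^x_1=x$, without the condition on the mean. The map
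\begin{align*}
(\mu,y)\mapsto\Pi(\mu+y)-\mu=\max\{-\delta-\mu,\min\{y,\delta-\mu\}\}
\end{align*}
is non decreasing in $y$ and non increasing in $\mu$. By induction, $e^x_j$ is non increasing in each $\Delta m_i$, and
\begin{align}\label{mono}
e^{x'}_j\ge e^x_j+x'-x\quad\mbox{ for }x'>x.
\end{align}
Thus $e_1$ is the unique root of $\overline{e^x}=\bar Y$, and
\begin{align}\label{switch}
\{e_1>x\}=\{\overline{e^x}<\bar Y\}.
\end{align}
This plays the role of Groeneboom's switching relation for monotone estimators \cite{Gr85}.

It follows that $e_1$ is non decreasing in each $\Delta m_i$. If $e^\pm$ denotes the error for $\Delta m\equiv\pm\delta$, that is, for $m^\star(t)=\mp Kt$, then
\begin{align}\label{sandwich}
e_1^-\le e_1\le e_1^+,\quad\mbox{ and $-e_1^-$ has the law of $e_1^+$}.
\end{align}
This proves the last assertion of Theorem \ref{T2}. For $e^+$ the recursion becomes
\begin{align}\label{plus}
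\Delta e_j^+=-\min\Big\{2\delta,\Big(\zeta_j+\gamma\sum_{i\le j}w_ie_i^+\Big)_-\Big\}.
\end{align}
Finally, summation by parts gives, for any vector $y$,
\begin{align}\label{parts}
y_i-\bar y=\sum_{j<N}\Big(\frac{W_j}{W_N}-\one_{\{j\ge i\}}\Big)\Delta y_j.
\end{align}

\subsection{Proof of Theorem \ref{T1}}

Let $h:=1/N$. In this subsection constants depend only on $\theta,\sigma,K_0$. Since $|g_i|\le K$, the estimates are clear from \eqref{dec} for bounded $N$, so we take $N$ large. By \eqref{KKT},
\begin{align*}
\Delta g_j=\Pi\Big(z_j+\beta_j+\gamma\sum_{i\le j}w_ig_i\Big),
\end{align*}
where
\begin{align*}
z_j:=\epsilon_{j+1}-\gamma(S_j-W_j\bar Y),\qquad\beta_j:=\Delta m_j+\gamma\sum_{i\le j}w_i(\bar m-m_i)=O(Kh).
\end{align*}
We have $\gamma=O(h)$. The variable $S_j-W_j\bar Y$ has bounded variance, and covariance $O(h)$ with each innovation. Therefore
\begin{align*}
\cov(z_i,z_j)=\sigma^2h\one_{\{i=j\}}+O(h^2).
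\end{align*}
By Gebelein's inequality \cite{Geb}, the correlation of functions of two jointly Gaussian variables is at most that of the variables, in absolute value. Here the latter is $O(1/N)$, so for all square integrable $\phi_j$,
\begin{align}\label{geb}
\var\Big(\sum_j\phi_j(z_j)\Big)\le C\sum_j\var(\phi_j(z_j)).
\end{align}

We approximate $\Delta g_j$ by $u_j:=\Pi(z_j+\beta_j)$. The function $\beta\mapsto\E[\Pi(z_j+\beta)]$ vanishes at zero and has derivative $\Pb(|z_j+\beta|\le\delta)$. Hence
\begin{align}\label{Eu}
\E[u_j]=\frac{2K\sqrt h}{\sigma\sqrt{2\pi}}\,\beta_j\,(1+O(h)).
\end{align}
Together with \eqref{geb} and $|u_j|\le Kh$, this gives $\|\sum_jc_ju_j\|_2=O(K\sqrt h)$ whenever $|c_j|\le1$.

Let $G:=\sum_iw_i|g_i|$, which is at most $KW_N=O(K)$. For a suitable $C$ we have $\Delta g_j=u_j$ unless $|z_j|\le Ch$. If $I$ is the number of these exceptional indices, then
\begin{align*}
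\sum_j|\Delta g_j-u_j|\le\gamma GI.
\end{align*}
Each index is exceptional with probability $O(\sqrt h)$, so \eqref{geb} yields $\|I\|_2=O(h^{-1/2})$. By \eqref{parts} and $\bar g=0$ we conclude that
\begin{align}\label{gsmall}
\max_i\|g_i\|_2=O(K\sqrt h),
\end{align}
which is the second assertion of the theorem. In turn $\|G\|_2=O(K\sqrt h)$, so $\E[\gamma GI]=O(Kh)$ by the Cauchy-Schwarz inequality. Thus
\begin{align}\label{Eg}
\E[g_1]=-\sum_{j<N}\Big(1-\frac{W_j}{W_N}\Big)\E[u_j]+O(Kh).
\end{align}

By \eqref{sandwich}, $|\E[e_1]|$ is largest for $\Delta m\equiv\delta$. For this drift $\bar m-m_1=K(1-h)/2$ and, with $s=jh$,
\begin{align*}
\beta_j&=Kh\Big(1+\frac\theta2+\frac{\theta^2}2s(1-s)+O(h)\Big),\\
1-\frac{W_j}{W_N}&=\frac12+\frac{\theta(\frac12-s)}{2+\theta}+O(h).
\end{align*}
The sum of the products is $K\Theta/2+O(Kh)$. By \eqref{Eu} and \eqref{Eg},
\begin{align*}
\E[e_1^+]=\frac K2-\frac{\Theta K^2\sqrt h}{\sigma\sqrt{2\pi}}+O(Kh).
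\end{align*}
Now \eqref{expansion} follows from \eqref{dec} and \eqref{gsmall}.

Write $V_\infty,R_\infty$ for the limits of $V_N,R_N$. Set $c_1:=\sigma^2/(2+\theta)^2$ and $c_2:=\Theta/(\sigma\sqrt{2\pi})$. By \eqref{V} and \eqref{expansion},
\begin{align}\label{last}
R_N-R_\infty=-\frac{c_2K^3}{\sqrt N}+\frac{c_1+O(K^2+N^{-1})}{N}.
\end{align}
So $R_N<R_{2N}<R_\infty$ for large $N$, and the minimum is attained.

It remains to prove \eqref{Nstar}. The estimator $\bar X$ is the best linear unbiased estimator of a constant drift. Comparing nested grids and using \eqref{V}, we get $V_N\ge V_{kN}>V_\infty$ for each $N$ and large $k$. As $V_{N^\star}\le R_{N^\star}\le V_\infty+K^2/4$, it follows that $N^\star\to\infty$ when $K\to0$. With $y:=K^{-3}N^{-1/2}$, the right hand side of \eqref{last} is $K^6((c_1+o(1))y^2-c_2y)$ as $K\to0$ and $N\to\infty$. The admissible values of $y$ become dense, so the minimizing value tends to $c_2/(2c_1)$. This is \eqref{Nstar}.\qed

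\subsection{Proof of Proposition \ref{P}}

Let $\tilde e$ be the error vector of ordinary least squares. Put $A_j:=\frac1j\sum_{i\le j}Y_i$ and $Z_j:=\sum_{i\le j}(\tilde e_i-Y_i)$. The optimality conditions say that $Z_N=0$ and that the $j$-th fitted increment equals $\delta$ if $Z_j>0$. So $\Delta\tilde e_j\ge0$ if $Z_j>0$, and $\Delta\tilde e_j\ge-2\delta$ always.

If $k$ is the first index with $Z_k\le0$, then $\tilde e_1\le\dots\le\tilde e_k$, so $\tilde e_1\le A_k$. The dominated ergodic theorem states that $\|\sup_k|A_k|\|_2\le2\|Y_1\|_2$ for stationary sequences. Hence $\|(\tilde e_1)_+\|_2\le2\sqrt v$.

Next, for $x>0$ we claim that
\begin{align*}
\tilde e_1\le\max\{x,A_N\}+2\delta\,\#\{j:A_j>x\}.
\end{align*}
As long as $\tilde e_1,\dots,\tilde e_j>x$, a decrease at step $j$ requires $A_j>x$. If the claim failed, all $\tilde e_j$ would therefore exceed $\max\{x,A_N\}$, contradicting $Z_N=0$.

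Since $\var(A_j)\le\min\{v,2v/(ja)\}$, we obtain
\begin{align*}
\|(\tilde e_1)_+\|_2\le x+\|A_N\|_2+2\delta\sum_{j\ge1}e^{-x^2ja/(8v)}\lesssim x+\sqrt{\frac v{1+n}}+\frac{Kv}{nx^2}.
\end{align*}
Choose $x=(Kv/n)^{1/3}$ and combine the two bounds. The negative part is handled by symmetry.\qed

\subsection{Proof of Theorem \ref{T2}}

\emph{The minimax risk.} The upper bound is Proposition \ref{P}. For the lower bound, let $|\Delta\phi_j|\le\delta$ and $\phi^\top\Sigma^{-1}\phi\le1$. Every test between the drifts $\pm\phi$ errs with probability at least $\Phi(-1)$ under one of them, so $R_N^{\rm opt}\gtrsim\phi_1^2$. A constant $\phi$ gives $R_N^{\rm opt}\gtrsim V_N$.

Now let $\lambda:=\max\{1,(n^2v/K^2)^{1/3}\}$, $k:=\lceil\lambda/a\rceil$, $y:=\sqrt{v/(5\lambda)}$ and $\phi_j:=y(1-(j-1)/k)_+$. The constraint holds because $k\delta\ge\lambda K/n\ge y$. By \eqref{Q} and $\varsigma^2\ge va$,
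\begin{align*}
\phi^\top\Sigma^{-1}\phi\le\frac{y^2}v\Big(\frac1{ka}+2+ka\Big)\le1.
\end{align*}
Since $v/\lambda=\min\{v,(Kv/n)^{2/3}\}$, we get $R_N^{\rm opt}\gtrsim r_N$.

\emph{Two pathwise inequalities.} For the rest of this subsection $e$ stands for $e^+$, which is non increasing. For $x\ge0$ let
\begin{align*}
D_j(x):=\min\{2\delta,(\zeta_j+\gamma xW_j)_-\},\qquad D(x):=\sum_{j<N}D_j(x).
\end{align*}
We claim that
\begin{align}\label{path}
\min\Big\{x,\ \bar Y+\frac12\sum_{j\le N/2}D_j(x)\Big\}\le e_1\le\max\{x,\bar Y\}+D(x).
\end{align}
If $e_1,\dots,e_j\ge x$, then $\Delta e_j\ge-D_j(x)$ by \eqref{plus}. If the right inequality failed, induction would thus give $e_j>\max\{x,\bar Y\}$ for all $j$, contradicting $\bar e=\bar Y$. For the left inequality we may assume $e_1\le x$. Then $e_i\le x$ for all $i$, so $-\Delta e_j\ge D_j(x)$. Apply \eqref{parts} with $i=1$, noting that $W_j\le W_N/2$ for $j\le N/2$.

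\emph{The upper bound.} We prove the stronger estimate
\begin{align}\label{L4}
\|e_1\|_4^2\lesssim r_N+p_N,
\end{align}
which suffices by \eqref{sandwich}. Since $e_1\ge\bar e=\bar Y$, we only have to bound $e_1$ from above. By \eqref{sj}, the Gaussian tail bound and $W_j\ge ja$, for $x>0$,
\begin{align*}
\|D(x)\|_4\le2\delta\sum_{j<N}\Big(e^{-x^2W_j^2/(16d^2)}+e^{-x^2W_j/(64v)}\Big)\lesssim\frac Kn\Big(\frac dx+\frac v{x^2}\Big).
\end{align*}
Taking $x^2=(Kv/n)^{2/3}+Kd/n$ in \eqref{path} gives
\begin{align}\label{U}
\|e_1\|_4^2\lesssim V_N+(Kv/n)^{2/3}+Kd/n.
\end{align}
We shall use the following fact about a weighted geometric mean:
\begin{align}\label{between}
(Kv/n)^{2/3}\mbox{ lies between }v\mbox{ and }K\sqrt v/n.
\end{align}

Suppose first that $N<\theta$. Then $a\asymp1$ and $d\lesssim\sqrt v$. If $k$ is the first index with $\Delta e_k<0$, then \eqref{plus} gives $\zeta_k+\gamma W_ke_1<0$. If there is no such index, then $e_1=\bar Y$. Consequently
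\begin{align*}
\E[e_1^4]\lesssim V_N^2+\sum_{k<N}\frac{(d^2+4vW_k)^2}{W_k^4}\lesssim v^2.
\end{align*}
With \eqref{U} and \eqref{between} this gives $\|e_1\|_4^2\lesssim r_N$.

Suppose next that $N\ge\theta$. Then
\begin{align}\label{scales}
a\asymp\gamma\asymp\frac\theta N,\quad\varsigma\asymp\frac\sigma{\sqrt N},\quad d\asymp\frac{\sigma\sqrt N}\theta\gtrsim\sqrt v,\quad s_j\lesssim\varsigma\sqrt{W_j}.
\end{align}
We treat the three terms in $p_N$ in turn.
\begin{itemize}
\item Since $D(0)\le2K$, we have $\|e_1\|_4^2\lesssim V_N+K^2$.
\item By \eqref{U}, \eqref{between} and $d\gtrsim\sqrt v$, we have $\|e_1\|_4^2\lesssim r_N+K\sigma\sqrt N/\theta^2$.
\item If $\theta\le1$, then $W_j\le2$ for $j<N$, and $\|D(0)\|_4\lesssim N\varsigma\asymp\sigma\sqrt N$. If $\theta>1$, take $x=d$. For an absolute $c>0$,
\begin{align*}
\|D_j(d)\|_4\le\|\zeta_j\|_8\,\Pb(\zeta_j<-\varsigma W_j)^{1/8}\lesssim\varsigma e^{-cW_j},
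\end{align*}
so $\|D(d)\|_4\lesssim\varsigma/a\asymp d$. In both cases $\|e_1\|_4^2\lesssim V_N+\sigma^2N/(1+\theta)^2$.
\end{itemize}
This proves \eqref{L4}.

\emph{The lower bound.} We already have $R_N\ge R_N^{\rm opt}\gtrsim r_N$. If $N<\theta$, then $p_N\lesssim\min\{v,K\sqrt v/N\}\le r_N$ by \eqref{between}, and we are done.

Let $N\ge\theta$ and $K':=\min\{K,\sigma\sqrt N\}$. By \eqref{scales},
\begin{align*}
p_N\asymp\min\{K'^2,K'd/\theta\},\qquad p_N\lesssim d^2,\qquad b:=\min\{2\delta,\varsigma\}\asymp K'/N.
\end{align*}
Take $x=c\sqrt{p_N}$, with $c\le1$ an absolute constant so small that $x\le d/2$. Let $J$ be the number of indices $j\le N/2$ with $W_j\le d/x$. Then $J\ge\min\{\lfloor N/2\rfloor,d/(2ax)\}$, so
\begin{align*}
bJ\gtrsim\min\{K',K'd/(\theta x)\}\gtrsim\sqrt{p_N},
\end{align*}
with constants independent of $c$. Put $q:=\Phi(-2)$ and decrease $c$ so that $qbJ/4\ge x$.

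For each of these $J$ indices we have $\gamma xW_j\le\varsigma\le s_j$. So $D_j(x)\ge b$ on the event $\{\zeta_j\le-2s_j\}$, which has probability $q$. With probability at least $q/2$, at least $qJ/2$ of these events occur. In that case \eqref{path} gives $|e_1|+|\bar Y|\ge x$. Since $\|\bar Y\|_2\le\|e_1\|_2$ by \eqref{dec}, we conclude that $R_N\gtrsim x^2\asymp p_N$.\qed

\subsection{Proof of Theorem \ref{T3}}

Here constants may depend on $K$, $k$ and the law of $Y$. Let $h:=1/N$ and $\delta:=Kh^k$. Let $\Gamma$ be the covariance matrix of $\Delta^kY$, with common diagonal entry $s^2$ and smallest eigenvalue $\lambda$. If $\varphi$ is the spectral density and $P_x(\omega):=\sum_jx_je^{i\omega jh}$, then
\begin{align*}
x^\top\Gamma x=\int_{\mathbb R}|P_x(\omega)|^2|e^{i\omega h}-1|^{2k}\varphi(\omega)\,d\omega.
\end{align*}
Since $0<H<k$, this gives $s^2\le Ch^{2H}$.

The integral of $|P_x|^2$ over $|\omega|\le\pi N$ is $2\pi N|x|^2$, and the part with $|\omega|\le1$ is at most $2N|x|^2$. On $1\le|\omega|\le\pi N$ we have $|e^{i\omega h}-1|\ge2|\omega|h/\pi$. Hence
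\begin{align*}
\lambda\ge cNh^{2k}\min_{1\le\omega\le\pi N}\omega^{2k-1-2H}\ge c'\min\{h^{2k-1},h^{2H}\}.
\end{align*}
As $\kappa\le1/2$, it follows that
\begin{align}\label{eta}
\eta:=\frac{\delta s}\lambda=O(h^\kappa)\quad\mbox{ and }\quad\frac{s^2}{N\lambda}=O(h^{2\kappa}).
\end{align}

The minimum of $y^\top\Sigma^{-1}y$ subject to $\Delta^ky=z$ is $z^\top\Gamma^{-1}z$. So $u:=\Delta^k\hat f$ minimizes $(\Delta^kX-u)^\top\Gamma^{-1}(\Delta^kX-u)$ over the cube $[-\delta,\delta]^{N-k}$. Write
\begin{align*}
\Gamma^{-1}(\Delta^kX-u)=Z+T,\qquad Z:=\Gamma^{-1}\Delta^kY,\quad T:=\Gamma^{-1}(\Delta^km-u).
\end{align*}
By the optimality conditions, $u_j=\delta\,\mathrm{sign}(Z_j)$ whenever $|T_j|<|Z_j|$. Let $I$ be the number of the remaining indices. We have $|T|^2\le4N\delta^2/\lambda^2$ and $\var(Z_j)=(\Gamma^{-1})_{jj}\ge s^{-2}$. Therefore, with $t:=\eta^{2/3}/s$,
\begin{align}\label{bad}
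\frac{\E[I]}N\le\max_j\Pb(|Z_j|\le t)+\frac{4\delta^2}{\lambda^2t^2}\le5\eta^{2/3}.
\end{align}

The correlation matrix $Q$ of $Z$ has operator norm at most $s^2/\lambda$. The signs of the $Z_j$ are centered and have covariance matrix $(\frac2\pi\arcsin Q_{ij})$. This is a convex combination of Schur powers of $Q$, so its norm is at most that of $Q$. Hence, for any deterministic set $\mathcal J$ of indices,
\begin{align*}
\E\Big[N^{k-1}\Big|\sum_{j\in\mathcal J}u_j\Big|\Big]\le K\sqrt{\frac{s^2}{N\lambda}}+\frac{2K\E[I]}N.
\end{align*}
Taking $\mathcal J$ to be an interval and using \eqref{eta} and \eqref{bad}, we obtain \eqref{collapse}.

Finally, let $k=1$ and $\Delta m\equiv\delta$. By \eqref{collapse}, $\E[e_1-e_N]\to K$. Reversing the grid and changing all signs preserves the law of the noise and the optimization problem, and changes $m$ only by a constant. Thus $\E[e_N]=-\E[e_1]$, and $\E[e_1]\to K/2$.\qed

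\subsection{Proof of Theorem \ref{T4}}

We treat both parts together, with $\Delta m\equiv\delta$. In case (i) put $\ell:=L$ and $\nu:=1$. In case (ii) put $\ell:=L(N/N_c)^{1/4}$, $\nu:=0$ and $\tau:=1$. In both cases $\ell\to0$, $\theta\ell\to\infty$, $k:=N\ell\to\infty$ and
\begin{align*}
\frac{\sigma}{\theta K\ell^{3/2}}\to\nu,\qquad\frac{\sigma\sqrt N}{\theta^2K\ell^2}\to\tau,\qquad\frac{V_N}{K^2\ell^2}\to0.
\end{align*}
By \eqref{L4}, $e_1/(K\ell)$ is bounded in $L^4$.

\emph{Convergence of the recursion.} Fix $x$ and run \eqref{plus} from the deterministic initial value $K\ell x$. Call the solution $y$. With $\Lambda:=\gamma aK\ell k$, set
\begin{align*}
E_j:=\frac{y_j}{K\ell},\qquad U_j:=\frac\gamma\Lambda\Big(\sum_{i\le j}w_iy_i-S_j\Big),\qquad\chi_j:=\frac{\epsilon_j}\varsigma.
\end{align*}
By \eqref{zeta} and \eqref{plus}, for $j<N$ and $j<N-1$ respectively,
\begin{align}\label{chain}
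E_{j+1}=E_j-\frac2k\psi(U_j+\tau'\chi_{j+1}),\qquad U_{j+1}=U_j+\frac{E_{j+1}}k-\frac{\nu'}{\sqrt k}\chi_{j+1}.
\end{align}
Here $\psi(u):=\min\{1,\Lambda u_-/(2\delta)\}$, $\tau':=\varsigma/\Lambda$ and $\nu':=\gamma\varsigma\sqrt k/\Lambda$. The variable $\chi_{j+1}$ is standard normal and independent of the chain up to step $j$.

Since $a\sim\gamma\sim\theta/N$ and $\varsigma\sim\sigma/\sqrt N$, we have $\tau'\to\tau$, $\nu'\to\nu$ and $\Lambda/\delta\sim(\theta\ell)^2\to\infty$. Also $\|U_1\|_2=O((\theta\ell)^{-1/2})\to0$. The function $\tilde\Psi(u):=\E[\psi(u+\tau'\chi_2)]$ converges to $\Psi_\tau$. The convergence is uniform if $\tau>0$, and uniform away from $u=0$ if $\tau=0$.

Give each step the duration $1/k$. Then $E$ is $2$-Lipschitz, and $U$ is its integral plus a rescaled Gaussian random walk. These processes are therefore tight, with continuous limits. In any subsequential limit the standardized walk becomes a Brownian motion whose increments are independent of the joint past, and the second equation in \eqref{SDE} holds.

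Replacing $\psi(U_j+\tau'\chi_{j+1})$ by $\tilde\Psi(U_j)$ in the sum defining $E$ changes it by a martingale of variance $O(t/k)$ at time $t$. If $\tau=0$, then $\nu=1$, and the limit $\cU$ spends no time at zero by the occupation times formula. Dominated convergence thus gives the first equation in \eqref{SDE}. By uniqueness in law, $(E,U)$ converges to $(\cE,\cU)$ on bounded time intervals.

\emph{The law of the error.} We claim that
\begin{align}\label{claim}
\Pb(\cE_\infty<0)\le\liminf\Pb(e_1>K\ell x)\le\limsup\Pb(e_1>K\ell x)\le\Pb(\cE_\infty\le0).
\end{align}
By \eqref{switch} the event in question is $\{\bar E<\bar Y/(K\ell)\}$, and $\bar Y/(K\ell)\to0$ in probability.

Fix $t,\varepsilon>0$. The first $kt$ indices carry a fraction $O(1/\theta+\ell t)\to0$ of the total weight. Since $E$ is non increasing, $E_{\lfloor kt\rfloor}<-\varepsilon$ eventually implies $\bar E<-\varepsilon/2$. Letting $t\to\infty$ and $\varepsilon\to0$ proves the first inequality.

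For the last inequality, suppose that $E>2\varepsilon$ and $U>A\ge\varepsilon$ at step $\lfloor kt\rfloor$. As long as $E>\varepsilon$, the drift of $U$ is at least $\varepsilon/k$ per step. Also $\psi\le\one_{(-\infty,0)}$. By \eqref{chain} and Markov's inequality, the conditional probability that $E$ ever falls to $\varepsilon$ or below is at most
\begin{align*}
\frac2{\varepsilon k}\sum_{i\ge0}\Phi\Big(-\frac{A+\varepsilon i/k}{\sqrt{\tau'^2+\nu'^2i/k}}\Big)\le C_\varepsilon e^{-c_\varepsilon A},
\end{align*}
with positive constants that are uniform along the sequence. Outside this event $\bar E>\varepsilon$. Thus
\begin{align*}
\liminf\Pb(e_1\le K\ell x)\ge\Pb(\cE_t>2\varepsilon,\ \cU_t>A)-C_\varepsilon e^{-c_\varepsilon A}.
\end{align*}
On $\{\cE_\infty>2\varepsilon\}$ we have $\cU_t\to\infty$ almost surely. Letting $t\to\infty$, then $A\to\infty$, then $\varepsilon\to0$ proves \eqref{claim}.

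Now take a joint subsequential limit of the chains started from $x'<x$. By \eqref{mono}, the right hand side of \eqref{claim} is at most $F_{\nu,\tau}(x')$. Hence $F_{\nu,\tau}$ is non increasing, and $\Pb(e_1>K\ell x)\to F_{\nu,\tau}(x)$ at its continuity points. The $L^4$ bound gives tightness and convergence of second moments.

\emph{Part (ii).} For $(\nu,\tau)=(0,1)$ the system \eqref{SDE} is deterministic and satisfies
\begin{align*}
\cE_t^2+4\int_0^{\cU_t}\Phi(-u)\,du=x^2.
\end{align*}
Let $x_0>0$ be given by $x_0^2:=4\int_0^\infty\Phi(-u)du=\sqrt{8/\pi}$. If $x>x_0$, then $\cE$ stays bounded away from zero. If $0<x<x_0$, then $\cU$ is bounded above, so $\cE_t\to-\infty$. Hence $e_1^\pm/(K\ell)\to\pm x_0$ in $L^2$. By \eqref{sandwich}, $R_N\sim x_0^2K^2\ell^2$, and $K^2\ell^2=K\sigma\sqrt N/\theta^2$.

\emph{Formula \eqref{Bessel}.} The reduction to a Bessel area through a change of measure follows an idea of Groeneboom \cite{Gr89}. Let $(\nu,\tau)=(1,0)$, $x>0$ and $T:=x/2$. With $A_t:=\int_0^t\one_{\{\cU_s<0\}}ds$ we have $\cE_t=x-2A_t$. So $F_{1,0}(x)=\Pb(\alpha<\infty)$, where $\alpha:=\inf\{t:A_t>T\}$.

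Let $\E_0$ denote expectation when $\cU$ is a standard Brownian motion, in which case $\alpha<\infty$ almost surely. By Girsanov's theorem,
\begin{align}\label{girs}
F_{1,0}(x)=\E_0\Big[\exp\Big(\int_0^\alpha\cE_t\,d\cU_t-\frac12\int_0^\alpha\cE_t^2\,dt\Big)\Big].
\end{align}
We use two classical facts.
\begin{itemize}
\item The positive and negative parts of a Brownian motion, each run on its own occupation clock, are independent reflecting Brownian motions whose local times match \cite[Section 6.3]{KS}. Write the negative one as $|\beta_s|$, and let $l_s$ be the local time of $\beta$ at zero, normalized so that $|\beta|-l$ is a Brownian motion. The time spent by $\cU$ above zero, as a function of local time, is then a subordinator independent of $|\beta|$, with Laplace exponent $\lambda\mapsto\sqrt{2\lambda}$.
\item The process $|\beta|+l$ is a three-dimensional Bessel process started at zero \cite{Pit}.
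\end{itemize}
Since $\cU_0=\cE_\alpha=0$, integration by parts gives $\int_0^\alpha\cE\,d\cU=-2\int_0^T|\beta_s|ds$. The times at which $\cU<0$ contribute $\frac12\int_0^T(x-2s)^2ds=x^3/12$ to $\frac12\int_0^\alpha\cE^2dt$. Conditionally on $|\beta|$, the times at which $\cU>0$ contribute to \eqref{girs} the factor
\begin{align*}
\exp\Big(-\int_0^T(x-2s)\,dl_s\Big)=\exp\Big(-2\int_0^Tl_s\,ds\Big).
\end{align*}
Multiplying the three factors shows that $F_{1,0}(x)$ is the right hand side of \eqref{Bessel}. That expression is continuous in $x$ and tends to one as $x\downarrow0$, which completes the proof.\qed

\end{document}
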